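# A Topology-Independent Coded Placement for Multi-Access Caching and a Cubic Law for Ultra-Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a caching-aided ultra-dense network (UDN), the cache nodes available to a user depend on its location, which is unknown when the caches are filled. For every rational memory ratio $M/N$ and integer $d\ge1$, we construct a linear coded placement that does not depend on the access topology, and we bound its load on every topology. Under a polynomial growth condition of degree $d-1$, the load is within a factor $O(T)$ of the cut-set bound at the same memory. Here $T$ counts the dyadic scales of the users' uncached fractions, so $T\le1$ when all users reach equally many nodes. The condition holds for ball-shaped ranges in any fixed dimension and norm, with arbitrary user positions and ranges. This requires a node density of bounded ratio, and that no user falls short of the whole library by only a thin boundary layer of nodes. For the grid UDN of Cheng, Xu, Zhang and Wu with service radius $r$, let $\lambda=\pi r^2M/N$. When $\lambda\le1-C/r$ for an absolute constant $C$, and the grid and library are large, the optimal load is $\Theta(r^4(1-\lambda)^3/\lambda)$. Under uncoded placement it is $\Theta(r^4/\lambda)$.

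## I. Introduction

Dense wireless networks can relieve peak-hour traffic by storing content at their access points. Maddah-Ali and Niesen (MN) [1] showed that, when every user has its own cache, coded multicasting makes the load bounded independently of the number of users. Their scheme is optimal within a factor of about 2 when files outnumber users [2].

In a UDN a user can reach several cache nodes. Hachem, Karamchandani and Diggavi [3] modelled this by a cycle of nodes, for which Wan, Wei, Cheng and Caire [4] recently determined the load within a factor of 2 under uncoded placement. Zhang, Wan, Cheng and Caire [5] gave schemes for square windows on a grid, one of which uses MDS precoding. When every set of nodes of a given size has a user, the scheme of [6] is optimal under uncoded placement, as shown by Brunero and Elia [7]. They also introduced the setting in which the topology is unknown during placement. For arbitrary topologies, Yang et al. [8] fix the MN placement and compute deliveries and converses algorithmically.

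Cheng, Xu, Zhang and Wu [9] brought geometry into the model. Their nodes lie on a grid, and a user may stand anywhere and reaches every node within distance $r$. For $\sqrt2/2\le r\le1$, they classify the users and run the MN scheme on each type. They compare its load with the optimum of a dedicated-cache system whose memories are induced by their placement. This benchmark is not a converse for all placements. For example, at $r=1$ every user reaches at least two nodes, so an MDS code gives zero load at $M=N/2$.

Their model raises two questions. What is the optimal load when service regions overlap heavily? Can it be approached without knowing where the users are? Our contributions are as follows.

- **A bound for every topology (Theorem 1).** One placement serves all topologies. Two users who each lack at most a fraction $\eta\le1/2$ of the library interfere with a weight that decays as the $d$-th power of the distance between their access sets, measured in units of $\eta$.
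- **Optimality under polynomial growth (Theorem 2).** Under Definition 2, the load is within $O(T)$ of a cut-set bound that holds for all schemes, including those designed for the topology. The cut-set bound itself can be loose by a factor of order $T$.
- **Geometric networks (Theorem 3).** For nodes of bounded density ratio, this applies to arbitrary user positions and ranges, outside a thin boundary layer near full caching. For users inside that layer, a factor $1+\gamma$ in memory gives a factor $O(\log(1/\gamma))$ in load, for $\gamma$ down to the layer's relative width.
- **A cubic law (Theorem 4).** For the model of [9] with large radius and a large grid, we determine the order of the optimal load outside the same layer. With at least as many files as users, uncoded placement loses a factor $\Theta((1-\lambda)^{-3})$, which can be of order $r^3$.

The scheme draws on earlier ideas. Aligning interference inside an MDS code by operators attached to individual nodes comes from regenerating codes [10], [11], which were applied to caching in [12]. Addressing a user by a tuple of nodes comes from [6]. We address users by tensors of *parity checks*. The main new step is Lemma 5, which shows that these tensors span a large space on any topology whose access sets are well spread.

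Section II gives the models, Section III the scheme and Section IV the performance analyses. Section V concludes, and three proofs are deferred to the appendices.

We write $[a]=\{1,\dots,a\}$. Entropies and loads are measured in files, and $\mathbb B(z,r)$ is a closed ball.

## II. Multi-Access Caching System and Caching-Aided UDN System

### A. Multi-Access Caching System and Cut-Set Bound

A server holds $N$ independent uniform files of equal size, which may be arbitrarily large. Each of $K$ nodes stores at most $M$ files' worth of data, and $\mu=M/N\in(0,1]$ is rational. User $u$ reads a nonempty set $\mathcal C_u\subseteq[K]$ of nodes for free. The finite family $(\mathcal C_u)$, in which repeats are allowed, is the *topology*.

- **Placement phase:** Each node stores a function of the library.
- **Delivery phase:** Each user requests a file. Knowing the topology and the requests, the server broadcasts a message from which all users decode.

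Let $R^*$ be the infimum of the worst-case load over all schemes. Their placements may be nonlinear, mix files and depend on the topology. For a user $u$ and a user set $\mathcal Q$, put

$$\varepsilon_u=1-\mu|\mathcal C_u|,\qquad \Gamma(\mathcal Q)=\bigcup_{u\in\mathcal Q}\mathcal C_u .$$

We call $\varepsilon_u$ the *uncached fraction* of $u$. The following converse is standard; see [3], [13] for this use of subset entropy inequalities.

**Lemma 1.** $R^*\ge R_{\rm cut}:=\max_{\mathcal Q}\min\{|\mathcal Q|,N\}\,(1-\mu|\Gamma(\mathcal Q)|)$.

*Proof.* Let $s=\min\{|\mathcal Q|,N\}$ and let $Z$ be the contents of $\Gamma(\mathcal Q)$. The users in $\mathcal Q$ can request any $s$ files, so the entropy of these files given $Z$ is at most the load. By Han's inequality, its average over all $s$-sets is at least $\frac sNH(\text{library}\mid Z)\ge\frac sN(N-M|\Gamma(\mathcal Q)|)$. ∎

### B. The Caching-Aided UDN System

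**Definition 1.** Fix a norm on $\mathbb R^D$. A *$\beta$-regular UDN* consists of nodes and users on a flat $D$-dimensional torus, with the following properties.

- For some integer $n_0\ge1$, every closed unit ball contains between $n_0$ and $\beta n_0$ nodes of the periodic extension to $\mathbb R^D$.
- User $u$ has a position $z_u$ and a range $r_u$. It reaches every node at distance less than $r_u$ and none at distance greater than $r_u$.
- Each ball $\mathbb B(z_u,3r_u)$ embeds in the torus.

Positions and ranges are otherwise arbitrary. Both a common service radius and association with the $L$ nearest nodes are covered. We put

$$\ell=(\mu n_0)^{-1/D}.$$

Up to a constant, $\ell$ is the range needed to reach a whole library's worth of memory.

**Lemma 2.** There is $A\ge1$, depending only on $D$, $\beta$ and the norm, such that the following hold for users with $\varepsilon_u>0$ whenever $\ell\ge A$.

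1. Every such user has $r_u\le2\ell$. If the positions of a set $\mathcal G$ of them have diameter at most $w\le\ell$, then
$$\mu|\Gamma(\mathcal G)|\le\max_{u\in\mathcal G}\mu|\mathcal C_u|+A(w+1)/\ell .$$
2. If $\varepsilon_u,\varepsilon_v\le1/2$ and $\mathcal C_u\cap\mathcal C_v\ne\emptyset$, then
$$\operatorname{dist}(z_u,z_v)\le A\,(\ell\mu|\mathcal C_u\triangle\mathcal C_v|+1).$$

The proof is in Appendix A.

## III. A Scheme for Arbitrary Access Topologies

### A. Research Motivation

Near full caching, the nodes of a user must hold almost no redundant data, which suggests an MDS code. However, different nodes of an MDS code need not share any packet, so the usual XOR delivery is unavailable. Differentiation provides a substitute.

**Example 1.** Let file symbols be rational functions of $t_1,\dots,t_K$. Node $i$ stores $w_1+t_iw_2$ for each file $(w_1,w_2)$, so any two nodes determine the library. User $i$ reads only node $i$ and wants $(w_1^i,w_2^i)$. With $\partial_j=\partial/\partial t_j$, the server sends $(s_1,s_2)=\sum_j(\partial_jw_1^j,\partial_jw_2^j)$. By the product rule,

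$$\sum_j\partial_j(w_1^j+t_iw_2^j)-(s_1+t_is_2)=w_2^i .$$

So every user decodes, and the load is 1 for all $K$.

We apply this operation only to a small part of each file, comparable in size to what the users lack. We also use derivatives of order $d$, so that many more users can be separated. A tree lets one placement do this at all scales.

### B. The Placement Phase

Fix $d\ge1$. Choose $J\ge1$ such that $(2d)^{-J}$ is smaller than every positive number of the form $1-\mu L$ with $L$ an integer. Put $\theta_k=(2d)^{-k}$ for $0\le k<J$ and $\theta_J=0$. Choose a positive integer $b$ for which all

$$x_k=(1-\theta_k)\,b/\mu$$

are integers.

Each file has $\Lambda=(Kbd^J)^d$ *layers*, which are encoded identically. A layer has $F=bd^J/\mu$ symbols. Distribute them over a complete $d$-ary tree of height $J$. Leaves get no symbols, and each vertex of height $k\ge1$ gets a block of $(x_k-x_{k-1})d^k$ symbols.

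A subtree of height $k$ then holds $x_kd^k$ symbols. The path from a vertex of height $k\ge1$ to the root holds $y_k$ symbols, where

$$y_k\le\sum_{j\ge k}(2d)^{-(j-1)}d^j\,b/\mu=2\theta_{k-1}d^k\,b/\mu. \tag{1}$$

For each leaf, each node stores $b$ linear combinations of the symbols on the path from that leaf to the root. We call these combinations *rows*. A node stores $bd^J=\mu F$ symbols per layer, as required.

Every coefficient in every row is a separate indeterminate. Symbols lie in the field $\mathbb K=\mathbb F_p(\mathbf t)$ generated by all these indeterminates, where $p$ is a large prime. We pass to a finite field in Section III-E.

Fix a vertex $\nu$ of height $k\ge1$, and let $\mathbf y\in\mathbb K^{y_k}$ list the symbols on its path to the root. For $m\in[d]$, let $\mathbf x_m$ list the symbols in the subtree of its $m$-th child. Let $\mathcal I_m$ index the rows of all nodes at the leaves of that subtree. These rows form the vector

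$$\mathbf A_m\mathbf x_m+\mathbf B_m\mathbf y. \tag{2}$$

The entries of $\mathbf B_1,\dots,\mathbf B_d$ are distinct indeterminates, and none of them occurs in $\mathbf A_1,\dots,\mathbf A_d$.

We will use the following *split specialization* of $\mathbf A_m$. Divide each block in the child's subtree evenly among the leaves below it. Set a coefficient to zero unless its row and its symbol belong to the same leaf. Then $\mathbf A_m$ becomes block diagonal, with $d^{k-1}$ blocks of size $Kb\times x_{k-1}$ filled with distinct indeterminates.

It follows that the rows of $\mathbf A_m$ read by $u$ have full column rank whenever $b|\mathcal C_u|\ge x_{k-1}$. Such a user decodes its file once it knows all blocks of height at least $k$. The same specialization, applied to the whole tree, shows that a user with $\varepsilon_u\le0$ needs no transmission.

### C. The Delivery Phase

Keep $\nu$ fixed, and let $\mathbb F\subseteq\mathbb K$ be the subfield generated by the entries of $\mathbf A_1,\dots,\mathbf A_d$. For a user with $b|\mathcal C_u|>x_{k-1}$, define the *check space*

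$$H_u^m=\{\mathbf c\in\mathbb F^{\mathcal I_m}:\ \mathbf c^{\mathsf T}\mathbf A_m=0,\ \mathbf c\text{ is supported on rows read by }u\}.$$

Its dimension is $h_u=d^{k-1}(b|\mathcal C_u|-x_{k-1})$.

For each access set, fix a maximal minor of its rows of $\mathbf A_m$ that is nonzero under the split specialization. Cramer's rule gives a basis of $H_u^m$ whose entries are integer polynomials. These vectors remain a basis of the check space under any substitution that keeps the minor nonzero. For $e\in[d]$, a *basis tensor* of $u$ is a product $\mathbf c^1\otimes\dots\otimes\mathbf c^e$ of such vectors, with $\mathbf c^m\in H_u^m$.

**Lemma 3.** Let $u_1,\dots,u_s$ be users, possibly repeated, with linearly independent basis tensors $q_1,\dots,q_s$. Suppose $u_a$ wants the vector $\mathbf y_a$ of some layer of some file. Then $y_k^{e+1}$ broadcast symbols satisfy all $s$ requests.

*Proof.* Choose tensors $f_a\in\mathbb F^{\mathcal I_1\times\dots\times\mathcal I_e}$ with $\langle f_a,q_{a'}\rangle=1$ for $a=a'$ and $0$ otherwise. For $i\in\mathcal I_m$, let $\partial_{ij}$ be the derivative with respect to entry $(i,j)$ of $\mathbf B_m$. These derivatives commute and vanish on $\mathbb F$. For every $(j_1,\dots,j_e)\in[y_k]^e$, the server sends the vector

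$$\mathbf s_{j_1\dots j_e}=\sum_a\sum_{i_1,\dots,i_e}f_a(i_1,\dots,i_e)\,\partial_{i_1j_1}\cdots\partial_{i_ej_e}\mathbf y_a. \tag{3}$$

Consider a user with tensor $q=\mathbf c^1\otimes\dots\otimes\mathbf c^e$, and put $\boldsymbol\tau=\mathbf B_e^{\mathsf T}\mathbf c^e$. By (2), the user knows $\boldsymbol\tau\cdot\mathbf y_a$ for every $a$.

Fix $j_1,\dots,j_{e-1}$. Then $\mathbf s_{j_1\dots j_{e-1}j}=\sum_{i\in\mathcal I_e}\partial_{ij}\mathbf v_i$, where

$$\mathbf v_i=\sum_a\sum_{i_1,\dots,i_{e-1}}f_a(i_1,\dots,i_{e-1},i)\,\partial_{i_1j_1}\cdots\partial_{i_{e-1}j_{e-1}}\mathbf y_a .$$

The derivatives in $\mathbf v_i$ annihilate $\boldsymbol\tau$. So the user can compute $\boldsymbol\tau\cdot\mathbf v_i$ from the values $\boldsymbol\tau\cdot\mathbf y_a$.

For $i\in\mathcal I_e$, the vector $\partial_{ij}\boldsymbol\tau$ is $c_i^e$ times the $j$-th unit vector. The product rule gives

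$$\sum_i\partial_{ij}(\boldsymbol\tau\cdot\mathbf v_i)-\boldsymbol\tau\cdot\mathbf s_{j_1\dots j_{e-1}j}=\Big(\sum_ic_i^e\mathbf v_i\Big)_j .$$

By varying $j$, the user obtains $\sum_ic_i^e\mathbf v_i$. This is the signal (3) of order $e-1$, with each $f_a$ contracted against $\mathbf c^e$. After $e$ such steps the user holds $\sum_a\langle f_a,q\rangle\mathbf y_a$, which is the vector it requested. ∎

Define

$$\operatorname{rk}_e(\mathcal Q)=\dim\sum_{u\in\mathcal Q}H_u^1\otimes\dots\otimes H_u^e .$$

By symmetry, this is the same at all vertices of height $k$.

**Lemma 4.** A nonempty set $\mathcal V$ of users with $b|\mathcal C_u|>x_{k-1}$ can be served with load at most $4\theta_{k-1}y_k^e\alpha$, where

$$\alpha=\max_{\emptyset\ne\mathcal Q\subseteq\mathcal V}\frac{|\mathcal Q|}{\operatorname{rk}_e(\mathcal Q)}.$$

*Proof.* The tensor space has dimension at most $\Lambda$. Hence $\Lambda\alpha\ge1$ and $S=\lceil\Lambda\alpha\rceil\le2\Lambda\alpha$. Take the direct sum of $S$ copies of the tensor space. To each pair (user, layer), offer all basis tensors of that user in all copies.

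Rado's theorem [14] states that a finite family of vector sets has linearly independent representatives if every $s$ of the sets together span dimension at least $s$. A collection of pairs whose users form $\mathcal Q$ has at most $\Lambda|\mathcal Q|$ members. Its offered vectors span dimension $S\operatorname{rk}_e(\mathcal Q)\ge\Lambda|\mathcal Q|$. So independent representatives exist.

Apply Lemma 3 once for each copy, at each of the $d^{J-k}$ vertices of height $k$. Every user learns all blocks of height at least $k$ of its file, and so decodes. By (1), the load is at most

$$\frac{d^{J-k}\,S\,y_k^{e+1}}{\Lambda F}\le4\theta_{k-1}y_k^e\alpha. \qquad∎$$

### D. The Rank of the Check Tensors

Write $v\sim u$ if $\mathcal C_v\cap\mathcal C_u\ne\emptyset$, and put

$$g_{uv}=d^{k-1}(b|\mathcal C_u\cup\mathcal C_v|-x_{k-1}).$$

**Lemma 5.** If $p$ is large enough in terms of $K,\mu,d$, then every nonempty set $\mathcal Q$ of users with $b|\mathcal C_u|>x_{k-1}$ satisfies

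$$\frac{|\mathcal Q|}{\operatorname{rk}_d(\mathcal Q)}\le\max_{u\in\mathcal Q}\ \sum_{v\in\mathcal Q,\,v\sim u}g_{uv}^{-d}.$$

The proof measures angles between the check spaces of a real Gaussian code, using the following estimate from Appendix B.

**Lemma 6.** Let $\mathbf G$ be a real matrix with $x$ columns and independent standard Gaussian entries. For a row set $\mathcal S$, let $P_{\mathcal S}$ be the orthogonal projection onto $\{\mathbf c:\operatorname{supp}\mathbf c\subseteq\mathcal S,\ \mathbf c^{\mathsf T}\mathbf G=0\}$. If $|\mathcal S|,|\mathcal S'|>x$, then

$$\mathbb E\operatorname{tr}(P_{\mathcal S}P_{\mathcal S'})\le\frac{(|\mathcal S|-x)(|\mathcal S'|-x)}{|\mathcal S\cup\mathcal S'|-x}.$$

*Proof of Lemma 5.* The number $\operatorname{rk}_d(\mathcal Q)$ is the rank of a matrix of integer polynomials reduced modulo $p$. Repeated access sets do not affect it, so only finitely many such matrices matter. For large $p$, each has the same rank as in characteristic zero. That rank is at least the rank after any real substitution.

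Take the split specialization and substitute independent standard Gaussians for the remaining entries of $\mathbf A_1,\dots,\mathbf A_d$. Almost surely all the fixed minors are nonzero. Let $P_u^m$ be the orthogonal projection onto the resulting real check space. Summing Lemma 6 over the $d^{k-1}$ diagonal blocks gives

$$\mathbb E\operatorname{tr}(P_u^mP_v^m)\le h_uh_v/g_{uv}.$$

The trace is zero unless $v\sim u$.

The positive semidefinite operator

$$\Sigma=\sum_{u\in\mathcal Q}h_u^{-d}\,P_u^1\otimes\dots\otimes P_u^d$$

has trace $|\mathcal Q|$, and its range is the span of the substituted basis tensors. The $d$ factors are independent, so

$$\mathbb E\operatorname{tr}\Sigma^2\le\sum_{u\in\mathcal Q}\ \sum_{v\in\mathcal Q,\,v\sim u}g_{uv}^{-d}.$$

Choose a realization with nonzero minors for which $\operatorname{tr}\Sigma^2$ is at most this sum. The lemma follows from $\operatorname{rank}\Sigma\ge(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. ∎

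### E. The Resulting Coded Caching Scheme

We now make the alphabet finite. The field $\mathbb K$ has finite dimension over the subfield $\mathbb K_0$ generated by the $p$-th powers of the indeterminates. Multiplications and partial derivatives are $\mathbb K_0$-linear. Hence every encoding and decoding map above is a matrix over $\mathbb K_0$, and correctness is expressed by identities between these matrices.

Only finitely many matrices occur, even over all topologies. Indeed, there are finitely many access sets and basis tensors, and each use of Lemma 3 is specified by an independent list of them.

The field $\mathbb K_0$ is itself a rational function field. Evaluate its variables at a point, in a finite extension of $\mathbb F_p$, at which no denominator vanishes. This preserves all identities and all ratios of lengths. Call the resulting placement $\mathsf P_d$.

**Theorem 1.** The linear placement $\mathsf P_d$ depends only on $K$, $\mu$ and $d$. For every $N$, every topology and every nonempty user set $\mathcal V$, the following hold for all requests.

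(a) Users with $\varepsilon_u\le0$ need no transmission.

(b) If $0<\varepsilon_u\le\eta\le1/2$ for all $u\in\mathcal V$, then $\mathcal V$ can be served with load at most

$$c_d\,\eta\,\min\Big\{N,\ \max_{u\in\mathcal V}\sum_{v\in\mathcal V,\,v\sim u}\Big(1+\frac{\mu|\mathcal C_v\setminus\mathcal C_u|}{\eta}\Big)^{-d}\Big\}, \tag{4}$$

where $c_d=16d(8d^2)^d$.

(c) $\mathcal V$ can be served with load at most $\dfrac{8d}{\mu}\displaystyle\max_{\emptyset\ne\mathcal Q\subseteq\mathcal V}\frac{|\mathcal Q|}{|\Gamma(\mathcal Q)|}$.

*Proof.* Part (a) was shown in Section III-B.

For (b), take the largest $k\in[J]$ with $\theta_{k-1}\ge2\eta$. By maximality and the choice of $J$, we have $\theta_{k-1}<4d\eta$. Every $u\in\mathcal V$ satisfies $b|\mathcal C_u|>x_{k-1}$. Sending all blocks of height at least $k$ of all files costs $N\theta_{k-1}\le4d\eta N$. For the other term,

$$g_{uv}=\frac{bd^{k-1}}{\mu}\big(\theta_{k-1}-\varepsilon_u+\mu|\mathcal C_v\setminus\mathcal C_u|\big)\ge\frac{bd^{k-1}}{\mu}\big(\eta+\mu|\mathcal C_v\setminus\mathcal C_u|\big),$$

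while $y_k\le8d^2\eta\,bd^{k-1}/\mu$ by (1). Lemmas 4 and 5 with $e=d$ give (4).

For (c), use Lemma 4 with $k=e=1$. Here $x_0=0$, so $\operatorname{rk}_1(\mathcal Q)=b|\Gamma(\mathcal Q)|$, and $y_1\le2db/\mu$. ∎

Part (c) shows that $\mathsf P_d$ retains the kind of gain obtained by assigning users to shared caches [15]. Part (b) gives the additional gain near full caching.

## IV. Performance Analyses

### A. The Classification of Users

Classify the users by their uncached fractions:

$$\mathcal U_0=\{u:\varepsilon_u>\tfrac12\},\qquad\mathcal U_j=\{u:2^{-j-1}<\varepsilon_u\le2^{-j}\}\quad(j\ge1).$$

Let $T$ be the number of nonempty classes. Call a user set $\mathcal G$ *$\gamma$-deficient* if $\mu|\Gamma(\mathcal G)|\le1-\gamma$. Such a set satisfies

$$\min\{|\mathcal G|,N\}\le R_{\rm cut}/\gamma. \tag{5}$$

**Definition 2.** Let $D$ be a positive integer. A topology has *$(D,\kappa)$-growth at $\mu$* if it satisfies two conditions.

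- **(G1)** For all $j\ge1$, $u\in\mathcal U_j$ and $a\ge1$, the set
$$\{v\in\mathcal U_j:\ v\sim u,\ \mu|\mathcal C_v\setminus\mathcal C_u|\le a2^{-j}\}$$
is covered by at most $\kappa a^D$ sets that are $2^{-j-2}$-deficient.
- **(G2)** $\mathcal U_0$ is a union of at most $\kappa$ subsets. Each subset splits into $\frac14$-deficient groups, no two of which reach a common node.

Neither condition limits the number of users in a group, so the user population may be very uneven.

**Theorem 2.** On every topology with $(D,\kappa)$-growth at $\mu$, and for every $N$, the placement $\mathsf P_{D+1}$ achieves a load $R$ with

$$R_{\rm cut}\le R^*\le R\le C_D\,\kappa\,T\,R_{\rm cut},$$

where $C_D$ depends only on $D$.

*Proof.* Put $d=D+1$. We serve each nonempty class with load $O_D(\kappa R_{\rm cut})$.

*Classes with $j\ge1$.* Let $\eta=2^{-j}$. If $N\le4R_{\rm cut}/\eta$, use the first term in (4). Otherwise, by (5), every $\eta/4$-deficient set has at most $4R_{\rm cut}/\eta$ users. Group the terms of (4) by the least $s\ge0$ with $\mu|\mathcal C_v\setminus\mathcal C_u|\le2^s\eta$. By (G1), their sum is at most

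$$\frac{4R_{\rm cut}}{\eta}\sum_{s\ge0}\kappa\,2^{sD}\,2^{-(s-1)(D+1)}=\frac{2^{D+4}\kappa R_{\rm cut}}{\eta}.$$

The load is therefore at most $2^{D+4}c_d\kappa R_{\rm cut}$.

*The class $\mathcal U_0$.* If $N\le4R_{\rm cut}$, send the library. Otherwise every $\frac14$-deficient set has at most $4R_{\rm cut}$ users.

Fix one subset $\mathcal V$ from (G2), and let $\mathcal Q\subseteq\mathcal V$. Split $\mathcal Q$ along the groups, and merge two parts whenever their union is still $\frac14$-deficient. At the end, all parts but at most one reach more than $3/(8\mu)$ nodes. These node sets are disjoint, so

$$|\mathcal Q|\le4R_{\rm cut}\,(3\mu|\Gamma(\mathcal Q)|+1). \tag{6}$$

Choose $\mathcal Q_0\subseteq\mathcal V$ to maximize $|\mathcal Q|-24R_{\rm cut}\mu|\Gamma(\mathcal Q)|$. The maximum is nonnegative, so (6) gives $|\mathcal Q_0|\le|\mathcal Q_0|/2+4R_{\rm cut}$. Sending these users their files directly costs at most $8R_{\rm cut}$.

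For $\mathcal Q\subseteq\mathcal V\setminus\mathcal Q_0$, comparing $\mathcal Q_0\cup\mathcal Q$ with $\mathcal Q_0$ gives $|\mathcal Q|\le24R_{\rm cut}\mu|\Gamma(\mathcal Q)|$. By Theorem 1(c), the rest of $\mathcal V$ costs at most $192dR_{\rm cut}$. Summing over the subsets in (G2) completes the proof. ∎

**Remark 1.** No scheme can remove the factor $T$ from the comparison with $R_{\rm cut}$. Take $\mu=2^{-T}$, and for each $j\in[T]$ let $2^j$ users reach the first $2^T-2^{T-j}$ nodes. This topology has $(1,1)$-growth and $R_{\rm cut}<2$.

Order its $U$ users by increasing access set. Let $Z_i$ be the contents read by user $i$, and $W^{(i)}$ its requested file. Successive decoding, as in [2], shows that the load is at least $\sum_iH(W^{(i)}\mid Z_i,W^{(1)},\dots,W^{(i-1)})$. Averaging over distinct requests gives $R^*\ge\sum_u\big(1-M|\mathcal C_u|/(N-U)\big)$, which tends to $T$ as $N\to\infty$.

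### B. Regular UDN Systems

**Theorem 3.** There are constants $C_1,C_2$, depending only on $D$, $\beta$ and the norm, such that the following hold for every $\beta$-regular UDN and every $N$.

(i) If every user has $\varepsilon_u\le0$ or $\varepsilon_u\ge C_1/\ell$, then $\mathsf P_{D+1}$ achieves load at most $C_2TR_{\rm cut}$. In particular, if all users reach their $L$ nearest nodes and $\mu L\le1-C_1/\ell$, it achieves at most $C_2R^*$.

(ii) Let $\gamma$ be rational with $C_1/\ell\le\gamma\le1/2$, and impose no condition on the $\varepsilon_u$. Then $\mathsf P_{D+1}$ with memory $(1+\gamma)M$ achieves load at most $C_2\log_2(1/\gamma)\,R_{\rm cut}$, where $R_{\rm cut}$ is evaluated at memory $M$.

*Proof.* Take $A$ from Lemma 2 and put $C_1=24A$.

We first check (G1) for any class with $\eta=2^{-j}\ge8A/\ell$. A user $v$ in the set of (G1) satisfies

$$\mu|\mathcal C_u\triangle\mathcal C_v|=2\mu|\mathcal C_v\setminus\mathcal C_u|+\varepsilon_v-\varepsilon_u\le3a\eta .$$

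By Lemma 2, it lies within distance $4Aa\eta\ell$ of $u$. Cover this ball by $O(a^D)$ sets of diameter $w=\eta\ell/(8A)\ge1$. The users $\mathcal G\subseteq\mathcal U_j$ located in one such set satisfy

$$\mu|\Gamma(\mathcal G)|\le\max_{v\in\mathcal G}\mu|\mathcal C_v|+\eta/4, \tag{7}$$

which is at most $1-\eta/4$.

Next we check (G2) when $\ell\ge8A$. Put $w=\ell/(8A)$. Take a maximal $w/2$-separated set of positions of users in $\mathcal U_0$, and assign each of these users to a nearest chosen position. Each group has diameter at most $w$, so it is $\frac14$-deficient by Lemma 2. Two groups share a node only if their centres are within $5\ell$. By a volume bound, each group conflicts with $O(1)$ others, and greedy colouring gives (G2).

Under the assumption of (i), these checks cover every nonempty class, and Theorem 2 applies.

For (ii), use primes for quantities at $\mu'=(1+\gamma)\mu$. Choose $\eta=2^{-j_0}\in(\gamma/2,\gamma]$. Since $\ell'\ge2\ell/3$, we have $\eta\ell'\ge8A$. By the checks above, each class $\mathcal U'_j$ with $j<j_0$ costs $O(R'_{\rm cut})$, and $R'_{\rm cut}\le R_{\rm cut}$.

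Treat all users with $0<\varepsilon'_u\le\eta$ as one further class. The same covering applies to it, and (7) gives $\mu'|\Gamma(\mathcal G)|\le1+\eta/4$. Hence

$$\mu|\Gamma(\mathcal G)|\le\frac{1+\gamma/4}{1+\gamma}\le1-\frac{\gamma}{2}.$$

So these groups are $\eta/4$-deficient at the original memory. The first part of the proof of Theorem 2 serves this class with load $O(R_{\rm cut})$. There are at most $j_0+1=O(\log_2(1/\gamma))$ classes in all. ∎

### C. The Two-Dimensional Grid

Consider the system of [9] with a general radius. The nodes are the integer points of a $K_1\times K_2$ torus, and each serves a Euclidean disc of radius $r$. There is one user for each access set that occurs. Let $U$ be the number of users, and put

$$\rho=\frac{U}{K_1K_2},\qquad\lambda=\pi r^2\mu .$$

Huxley and Žunić [16] proved that discs of radius $r$ cut out $(4\pi+o(1))r^2$ distinct subsets of $\mathbb Z^2$ up to translation. Thus $\rho=\Theta(r^2)$ under the assumptions below.

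**Theorem 4.** There is an absolute constant $C_3$ such that, if $0<\lambda\le1-C_3/r$ and $K_1,K_2\ge10/\sqrt\mu$, then

$$R^*=\Theta\Big(\min\Big\{N(1-\lambda),\ \frac{\rho\,(1-\lambda)^3}{\mu}\Big\}\Big),$$

and $\mathsf P_3$ achieves this order. If also $N\ge U$, then

$$R^*=\Theta\Big(\frac{r^4(1-\lambda)^3}{\lambda}\Big),\qquad R^*_{\rm unc}=\Theta\Big(\frac{r^4}{\lambda}\Big),$$

where $R^*_{\rm unc}$ is the optimal load under uncoded placement. All implied constants are absolute.

*Proof.* Put $\varepsilon=1-\lambda$. The system is $9$-regular with $n_0=1$ and $\ell=\mu^{-1/2}\ge r$. Grid translations act freely on the access sets. We may therefore position the users periodically, with $\rho$ of them in each unit cell.

Since $\pi(r-1)^2\le|\mathcal C_u|\le\pi(r+1)^2$, for large $C_3$ every user has $\varepsilon_u\in[2\varepsilon/3,4\varepsilon/3]$ and $\varepsilon_u\ge C_1/\ell$. Thus $T\le2$, and Theorem 3(i) gives $R^*=\Theta(R_{\rm cut})$. It remains to evaluate $R_{\rm cut}$.

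For the lower bound, let $\mathcal Q$ be the users in a $w\times w$ block of cells, with $w=\lfloor\varepsilon\ell/20\rfloor\ge1$. Then $|\Gamma(\mathcal Q)|\le\pi(r+2w)^2$, and so

$$\sqrt{\mu|\Gamma(\mathcal Q)|}\le\sqrt\lambda+\sqrt\pi\,\varepsilon/10\le1-\varepsilon/4 .$$

Hence $R_{\rm cut}\ge\frac\varepsilon4\min\{N,\rho w^2\}$, where $w^2=\Theta(\varepsilon^2/\mu)$.

For the upper bound, let $\mathcal Q$ be nonempty with $\mu|\Gamma(\mathcal Q)|<1$. Since $1-\mu|\Gamma(\mathcal Q)|\le4\varepsilon/3$, it suffices to show $|\mathcal Q|=O(\rho\varepsilon^2/\mu)$.

- If $\varepsilon\ge1/4$, use the fact that each user reaches the lower-left corner of its cell. This gives $|\mathcal Q|\le\rho|\Gamma(\mathcal Q)|<\rho/\mu$.
- If $\varepsilon<1/4$, any two users of $\mathcal Q$ share a node and satisfy $\mu|\mathcal C_u\triangle\mathcal C_v|\le\varepsilon_u+\varepsilon_v\le3\varepsilon$. By Lemma 2, their positions have diameter $O(\varepsilon\ell)$, so $|\mathcal Q|=O(\rho\varepsilon^2\ell^2)$.

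This proves the first formula. If $N\ge U$, then $N\ge\rho/\mu$ and the second term of the minimum is the smaller. Also $\rho/\mu=\Theta(r^4/\lambda)$.

For uncoded placement, follow Scheme A of [9] and run the MN scheme on each of the $\rho$ translation classes of users. With $t=\lfloor K_1K_2\mu\rfloor$, the load is at most $\rho(K_1K_2-t)/(t+1)\le\rho/\mu$. The matching lower bound is in Appendix C. ∎

## V. Conclusion

We constructed a placement that ignores the topology and is within a factor $O(T)$ of optimal on all topologies with a given polynomial growth. In regular UDNs where users reach equally many nodes, and outside a thin layer near full caching, advance knowledge of the user locations is therefore worth only a constant factor. On large grids, coding in the placement phase gains an unbounded factor.

We have not optimized the constants, and the subpacketization is very large. We have not determined the load at the same memory inside the boundary layer, or for node layouts with unbounded density ratio. We also do not know whether the factor $T$ can be removed when the scheme is compared with $R^*$ instead of $R_{\rm cut}$.

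## Appendix A. The Proof of Lemma 2

Normalize volume so that the unit ball has volume 1, and note that $\mu n_0=\ell^{-D}$. Constants depend only on $D$, $\beta$ and the norm. Integrating the number of nodes in $\mathbb B(z,1)$ over $z$ in a measurable set $\Omega$ gives two facts.

- At least $n_0\operatorname{vol}\Omega$ nodes have a unit ball that meets $\Omega$.
- At most $\beta n_0\operatorname{vol}\Omega$ nodes have a unit ball contained in $\Omega$.

Therefore $n_0(r_u-1)_+^D\le|\mathcal C_u|\le\beta n_0(r_u+1)^D$. If $\varepsilon_u>0$, then $r_u\le\ell+1\le2\ell$. If $\varepsilon_u\le1/2$ and $\ell$ is large, then $r_u\ge(2\beta)^{-1/D}\ell-1\ge c\ell$ for a constant $c>0$.

For part 1, let $u\in\mathcal G$ have the largest range. Every node of $\Gamma(\mathcal G)\setminus\mathcal C_u$ is at distance between $r_u$ and $r_u+w$ from $z_u$. The number of such nodes is at most

$$\beta n_0\big((r_u+w+1)^D-(r_u-1)_+^D\big)=O\big(n_0\ell^{D-1}(w+1)\big).$$

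Multiplying by $\mu$ proves the claim.

For part 2, assume $r=r_v\ge r_u$, and lift the centres so that $\|z_u-z_v\|=\delta=\operatorname{dist}(z_u,z_v)\le2r$. Both service balls lie in $\mathbb B(z_v,3r)$, which embeds in the torus.

A line parallel to $z_v-z_u$ that meets $\mathbb B(z_v,r/2)$ cuts $\mathbb B(z_v,r)$ in a chord of length at least $r$. A part of this chord of length at least $\delta/2$ lies outside $\mathbb B(z_u,r)$. By Fubini's theorem, the difference of the two balls has volume at least $c'\delta r^{D-1}$ for a constant $c'>0$.

Let $\Omega$ be the set of points at distance less than $r-1$ from $z_v$ and more than $r+1$ from $z_u$. Removing two shells of width 1 shows that $\operatorname{vol}\Omega\ge(c'\delta-O(1))r^{D-1}$. Every node whose unit ball meets $\Omega$ lies in $\mathcal C_v\setminus\mathcal C_u$. Hence

$$\mu|\mathcal C_u\triangle\mathcal C_v|\ge\ell^{-D}r^{D-1}(c'\delta-O(1)),$$

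and $r\ge c\ell$ gives the claim. ∎

## Appendix B. The Proof of Lemma 6

Let $E$ be the check space of $\mathcal S\cup\mathcal S'$. Put

$$g=|\mathcal S\cup\mathcal S'|-x,\qquad h=|\mathcal S|-x,\qquad s=|\mathcal S\setminus\mathcal S'|.$$

The ranges of $P_{\mathcal S}$ and $P_{\mathcal S'}$ are $H=E\cap\mathbb R^{\mathcal S}$ and $E\cap V^\perp$, where $V=\mathbb R^{\mathcal S\setminus\mathcal S'}$. Almost surely $E$, $H$ and $E\cap V^\perp$ have dimensions $g$, $h$ and $g-s$. We must bound the expected trace by $h(g-s)/g$. This is immediate if $s=0$.

The law of $E$ is invariant under orthogonal maps of $\mathbb R^{\mathcal S}$ that fix the other coordinates. So we may replace $V$ by the span of $s$ independent standard Gaussian vectors $\xi_1,\dots,\xi_s\in\mathbb R^{\mathcal S}$, independent of $E$.

Condition on $E$, and let $P_E$ be the orthogonal projection onto it. Then $P_{\mathcal S'}=P_E-\Pi$, where $\Pi$ projects onto the span of the vectors $P_E\xi_j$. This span has dimension $s$ almost surely.

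The covariance of $P_E\xi_j$, as an operator on $E$, lies between $0$ and the identity and is the identity on $H$. Choose an orthonormal eigenbasis whose first $h$ vectors span $H$. In this basis, the matrix with columns $P_E\xi_j$ is distributed as $\Delta\mathbf Z$. Here $\mathbf Z$ is a $g\times s$ standard Gaussian matrix, and $\Delta$ is diagonal with entries in $[0,1]$, the first $h$ of which equal 1.

Writing $\mathbf z_i$ for the rows of $\mathbf Z$, we obtain

$$\operatorname{tr}(P_{\mathcal S}\Pi)=\sum_{i\le h}\mathbf z_i(\mathbf Z^{\mathsf T}\Delta^2\mathbf Z)^{-1}\mathbf z_i^{\mathsf T}\ \ge\ \sum_{i\le h}\mathbf z_i(\mathbf Z^{\mathsf T}\mathbf Z)^{-1}\mathbf z_i^{\mathsf T}.$$

The $g$ numbers $\mathbf z_i(\mathbf Z^{\mathsf T}\mathbf Z)^{-1}\mathbf z_i^{\mathsf T}$ are identically distributed and sum to $s$. Each therefore has mean $s/g$, and $\mathbb E\operatorname{tr}(P_{\mathcal S}P_{\mathcal S'})\le h-hs/g$. ∎

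## Appendix C. The Converse for Uncoded Placement

We first show that equal discs cannot nearly tile the plane. There is $\zeta>0$ with the following property: if $f(z)$ counts the members of a locally finite family of unit discs that contain $z$, then $|f-1|$ has average at least $\zeta$ on every disc of radius 4.

Suppose not, and take a sequence of families for which $\int_{\mathbb B(0,4)}|f-1|\to0$. The discs meeting $\mathbb B(0,2)$ lie in $\mathbb B(0,4)$, so their number is bounded. Along a subsequence they converge to finitely many unit discs that cover almost every point of $\mathbb B(0,2)$ exactly once. One of them has a boundary arc in the interior of $\mathbb B(0,2)$. Crossing this arc at a point on no different circle changes the covering number, a contradiction.

Now assume the hypotheses of Theorem 4 with $N\ge U$. For $\lambda\le1/2$, the bound follows from $R^*_{\rm unc}\ge R^*$. Let $\lambda>1/2$. Fix $\sigma\in(0,1)$ with $(1+2\sigma)^2\le1+\zeta/2$, and put $r'=(1+2\sigma)r$ and $w=\lfloor\sigma r\rfloor$. Since $r>C_3$, we may assume $w\ge1$.

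Choose a library bit and a point $z$ of the torus uniformly and independently. Let $f$ be the number of nodes within distance $r'$ of $z$ that store this bit. The memory constraint gives $\mathbb Ef\le\mu\pi r'^2\le1+\zeta/2$. The property above, scaled and averaged over the torus, gives $\mathbb E|f-1|\ge\zeta$. Since $f$ is a nonnegative integer,

$$\Pr(f=0)=\tfrac12\big(\mathbb E|f-1|-\mathbb E(f-1)\big)\ge\zeta/4 .$$

So for some $z$, at least a fraction $\zeta/4$ of the library is stored at no node of $\mathbb B(z,r')$. The $\rho w^2$ users in a $w\times w$ block containing $z$ reach only nodes in this disc. They must obtain all such bits of their requested files from the broadcast. Averaging over distinct requests gives

$$R^*_{\rm unc}\ge\zeta\rho w^2/4=\Omega(r^4)=\Omega(r^4/\lambda).\qquad∎$$
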